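\documentclass[leqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{On the tightness of the lower bound for the length of minimal codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A minimal code of dimension $k\geq 2$ over $\F_q$ has length at least $(q+1)(k-1)$. We determine all the cases of equality: the bound is attained if and only if $k=2$, or $q=2$ and $k\in\{3,4,6\}$. This answers a question of Scotti, and its analogue over every finite field.

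The nonbinary case comes from a more general theorem. A point set meeting every hyperplane in at least $t$ independent points has size at least $(q+1)t$, and for $q\geq4$ the only sets of this size are the unions of $t$ independent lines. We also show that the constant $q+1$ becomes asymptotically exact under a slight relaxation of minimality: for every fixed $q$, if each codeword may cover a subcode of dimension $j$, where $j\to\infty$ and $j=o(k)$, then the shortest length is $(q+1+o(1))k$.
\end{abstract}

\maketitle

\section{Introduction}

A linear code is minimal if the support of a nonzero codeword never strictly contains the support of another. Over $\F_2$ these are the intersecting codes of \cite{CL,KS}, and over general fields they were brought forward by Massey's work on secret sharing \cite{Massey} and by \cite{AB}. The columns of a generator matrix of a minimal code form a strong blocking set, that is, a set of projective points which spans every hyperplane that cuts it \cite{ABNgeo,Tang}. The central problem of the subject is to find the length $m(k,q)$ of the shortest minimal code of dimension $k$ over $\F_q$.

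Unions of random lines give $m(k,q)\leq 2(q+1)k$, and slightly better \cite{HN,ABN,BDGP}. In the other direction, Alfarano, Borello, Neri and Ravagnani \cite{3CB} proved that
\begin{equation}\label{eq:bound}
m(k,q)\geq (q+1)(k-1).
\end{equation}
Equality holds for $k=2$, and for $q=2$ and $k\in\{3,4,6\}$. It has been ruled out in several ranges. This is done in \cite[Corollary 2.19]{3CB} for $3\leq k\leq\sqrt q+2$ and $q\geq3$. Scotti \cite{Scotti} and Bishnoi, D'haeseleer, Gijswijt and Potukuchi \cite{BDGP} rule it out when $k$ is sufficiently large in terms of $q$; in fact $\liminf_k m(k,q)/k>q+1.52$. For $q=2$, Scotti also excludes $k\in\{7,8,9,11\}$ and $k\equiv5\pmod 8$, and asks whether equality can hold for any odd $k\geq5$. Computations and tables of codes exclude $q=2$ and $7\leq k\leq17$ (see \cite{CK}).

\medskip

In this paper we settle the question for all parameters. The proof uses no computer search and no asymptotic bound on codes.

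\medskip

\noindent\textbf{Theorem A.} Let $k\geq2$. Then $m(k,q)=(q+1)(k-1)$ if and only if $k=2$, or $q=2$ and $k\in\{3,4,6\}$.

\medskip

Our starting point is that the factor $k-1$ in \eqref{eq:bound} should be read as the rank of the hyperplane sections, and separated from the dimension of the space. The bound then becomes one end of a family of inequalities, whose other end is the theorem of Bose and Burton \cite{BoBu} that the smallest sets meeting all hyperplanes are the lines. We call $t$ lines \emph{independent} if they span a vector space of dimension $2t$.

\medskip

\noindent\textbf{Theorem B.} Let $1\leq t\leq k-1$, and suppose that every hyperplane of $\PG(k-1,q)$ contains $t$ independent points of a set $S$. Then
$$|S|\geq(q+1)t.$$
If $q\geq4$, equality holds if and only if $S$ is the union of $t$ independent lines, so the bound is attained exactly when $k\geq2t$. If $q=3$, equality implies that $S$ is the union of $t$ pairwise disjoint lines.

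\medskip

No relation between $t$ and $q$ is assumed. For $t\leq q$ the inequality is well known, as it holds for all $t$-fold blocking sets (see \cite{HN}). For $t=k-1$ it is \eqref{eq:bound}, which was obtained in \cite{3CB,HN} through the polynomial method. Our proof of the inequality is a short count, and the work lies in the case of equality.

Although equality is so rigid, the inequality of Theorem B is almost attained as soon as $k-t$ is large. Let $m_j(k,q)$ be the shortest length of a code of dimension $k$ over $\F_q$ in which, for every codeword $c$, the codewords supported inside the support of $c$ form a space of dimension at most $j$. Thus $m_1(k,q)=m(k,q)$.

\medskip

\noindent\textbf{Theorem C.} For every $q$ and $1\leq j\leq k-1$,
$$(q+1)(k-j)\leq m_j(k,q)\leq(q+1)\Big(1+\frac1j\Big)k.$$
In particular, if $q$ is fixed, $j\to\infty$ and $j=o(k)$, then $m_j(k,q)/k\to q+1$.

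\medskip

Hence $1/(q+1)$ is the exact threshold rate for these nearly minimal codes over every field, including $\F_2$, and the asymptotic improvements of \cite{KS,Scotti,BDGP} do not extend to them. We do not improve the asymptotic bounds on $m(k,q)$ itself.

Our methods have two further consequences. We show that $m(10,2)\geq29$, which together with a construction from \cite{CK} gives $m(10,2)=29$, the first value left open there. We also extend Theorem A to strong blocking sets with respect to subspaces of any codimension.

\bigskip

\noindent\textbf{Outline:} Section 2 fixes the notation and proves the inequality of Theorem B. Theorem C is proved in Section 3. In Section 4 we study the case of equality for $q\geq3$, which completes Theorem B and gives the nonbinary part of Theorem A. Section 5 treats the binary case and the two consequences.

\section{Preliminaries}

\subsection{Linear codes}
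An $[n,k,d]_q$-code is a subspace $\mathcal C\subseteq\F_q^n$ of dimension $k$ whose smallest nonzero Hamming weight is $d$. We write $\sigma(c)$ for the support of a codeword $c$. The subcode \emph{covered} by $c$ is
$$\mathcal C_c=\{c'\in\mathcal C\mid\sigma(c')\subseteq\sigma(c)\}.$$

\begin{definition}
A code $\mathcal C$ is \emph{$j$-nearly minimal} if $\dim\mathcal C_c\leq j$ for all $c\in\mathcal C$, and \emph{minimal} if it is $1$-nearly minimal. The shortest lengths of such codes of dimension $k$ over $\F_q$ are denoted by $m_j(k,q)$ and $m(k,q)$.
\end{definition}

\subsection{Minimal codes and strong blocking sets}
We identify the subspaces of $\PG(k-1,q)$ with those of $\F_q^k$, and we represent points by nonzero vectors. The \emph{rank} $\rk(M)$ of a finite family $M$ of vectors or points is the vector dimension of its span $\langle M\rangle$. Its \emph{nullity} is $\nu(M)=|M|-\rk(M)$. Passing to a subfamily does not increase the nullity.

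\begin{definition}
Let $1\leq t\leq k-1$. A set $S\subseteq\PG(k-1,q)$ is a \emph{rank-$t$ blocking set} if $\rk(S\cap H)\geq t$ for every hyperplane $H$. For $t=k-1$ it is called a \emph{strong blocking set}.
\end{definition}

Let $S$ be the set of points given by the nonzero columns of a generator matrix of $\mathcal C$. A nonzero codeword $c$ corresponds to a linear form, with kernel $H$ say, and $\mathcal C_c$ corresponds to the forms vanishing on $S\cap H$. Therefore $\dim\mathcal C_c=k-\rk(S\cap H)$. This gives the following, which for $j=1$ is the correspondence of \cite{ABNgeo,Tang}.

\begin{proposition}\label{prop:corr}
For $1\leq j\leq k-1$, the number $m_j(k,q)$ is the smallest size of a rank-$(k-j)$ blocking set that spans $\PG(k-1,q)$.
\end{proposition}

A rank-$t$ blocking set has rank at least $t+1$, as one sees by cutting it with a hyperplane that does not contain it. In particular a strong blocking set spans the space.

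\begin{theorem}[{\cite[Theorem 2.8]{3CB}}]\label{thm:distance}
A strong blocking set of $\PG(k-1,q)$ has at least $(q-1)(k-1)+1$ points outside every hyperplane.
\end{theorem}

\subsection{Lower bound}
A subspace $T$ of codimension $2$ lies in $q+1$ hyperplanes, and each point outside $T$ lies in exactly one of them. So for every point set $S$,
\begin{equation}\label{eq:pencil}
\sum_{H\supseteq T}|S\cap H|=|S|+q\,|S\cap T|.
\end{equation}

\begin{theorem}\label{thm:lower}
A rank-$t$ blocking set $S$ has at least $(q+1)t$ points. If equality holds, then some hyperplane contains exactly $t$ points of $S$.
\end{theorem}

\begin{proof}
Choose a hyperplane $H$ for which $z=|S\cap H|$ is smallest, and $t$ independent points of $S\cap H$. Some linear form on $H$ takes the value $1$ on all $t$ of them, and its kernel $T$ satisfies $|S\cap T|\leq z-t$. By \eqref{eq:pencil} we have $(q+1)z\leq|S|+q(z-t)$, that is, $|S|\geq z+qt$. Both claims follow from $z\geq t$.
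\end{proof}

\section{The asymptotic bound}

For the upper bound we take random lines, as H\'eger and Nagy \cite{HN} did for strong blocking sets. The point is that the factor $2$ lost for $t=k-1$ disappears when $k-t$ grows.

\begin{theorem}\label{thm:upper}
Let $1\leq t\leq k-1$. There is a rank-$t$ blocking set of $\PG(k-1,q)$ of size at most
$$(q+1)\Big(t+\Big\lfloor\frac{k+1}{k-t}\Big\rfloor\Big).$$
\end{theorem}

\begin{proof}
Put $j=k-t$ and $m=t+\lfloor(k+1)/j\rfloor$, so that $mj\geq(t-1)j+k+2$. Let $S$ be the union of $m$ lines chosen uniformly and independently at random. If $S$ is not a rank-$t$ blocking set, there are a hyperplane $H$ and a subspace $U\subseteq H$ of rank $t-1$ with $S\cap H\subseteq U$. There are fewer than $2q^{k-1}$ choices for $H$. Since $\prod_{i\geq1}(1-2^{-i})>1/4$, there are then fewer than $4q^{(t-1)j}$ choices for $U$. So the number of pairs $(H,U)$ is less than $q^{(t-1)j+k+2}$.

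Fix such a pair. If $\ell$ is a random line, a uniformly chosen point of $\ell\cap H$ is, by symmetry, uniform in $H$. Hence $\ell\cap H\subseteq U$ has probability at most $(q^{t-1}-1)/(q^{k-1}-1)\leq q^{-j}$. The probability that $S$ fails is therefore less than $q^{(t-1)j+k+2-mj}\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem C]
The lower bound follows from Proposition \ref{prop:corr} and Theorem \ref{thm:lower}. For the upper bound, apply Theorem \ref{thm:upper} with $t=k-j$, and add at most $j-1$ points to make the set span the space. Its size is then at most
$$(q+1)\Big(k-j+\frac{k+1}{j}\Big)+j-1\leq(q+1)\Big(k+\frac kj\Big).\qedhere$$
\end{proof}

\begin{remark}
For $t\leq(1-\varepsilon)k$, Theorems \ref{thm:lower} and \ref{thm:upper} differ by an additive term $O(q/\varepsilon)$ that does not depend on $k$. Note also that $m_j(k,q)\leq(q+\frac32)k$ for $j\geq2q+2$, which is below the asymptotic lower bound of \cite{Scotti} for minimal codes.
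\end{remark}

\section{Short nonbinary minimal codes}

Throughout this section $q\geq3$. We show that a rank-$t$ blocking set of size $(q+1)t$ has hyperplane sections of small nullity which meet every hyperplane. Such sections contain collinear triples, and the triples extend to full lines.

\subsection{Blocking families of small nullity}
Call a finite family of nonzero vectors over $\F_q$ \emph{blocking} if every linear form vanishes on one of its members. The first lemma is standard in the study of the critical problem for matroids (see \cite{Oxley}).

\begin{lemma}\label{lem:greedy}
If $M$ is a blocking family that is minimal under inclusion, then at least $q$ members of $M$ lie outside each proper subspace of $\langle M\rangle$. Consequently every blocking family has nullity at least $q-1$.
\end{lemma}

\begin{proof}
Let $W$ be a hyperplane of $\langle M\rangle$. By minimality, some form on $W$ vanishes on no member of $M\cap W$. Each of its $q$ extensions to $\langle M\rangle$ must vanish on a member outside $W$, and each such member is a zero of exactly one extension. This proves the first claim. Taking $W$ spanned by members of $M$ gives $|M|\geq\rk(M)-1+q$.
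\end{proof}

\begin{lemma}\label{lem:triple}
A blocking set of points $M$ with $\nu(M)\leq q$ contains three collinear points.
\end{lemma}

\begin{proof}
We may assume that $M$ is minimal, of rank $r$. Suppose that no three of its points are collinear. By Lemma \ref{lem:greedy} we have $|M|\in\{r+q-1,r+q\}$, and so $r\geq3$.

We first find a hyperplane $W$ of $\langle M\rangle$ that is spanned by points of $M$ and misses exactly $q$ of them. If $|M|=r+q-1$, any hyperplane spanned by points of $M$ will do. Otherwise, let $Y$ be the span of $r-2$ independent points of $M$. Among the $q+2$ other points, either one lies in $Y$, or two lie in the same hyperplane through $Y$. In both cases some hyperplane spanned by points of $M$ contains at least $r$ of them, and it misses exactly $q$ by Lemma \ref{lem:greedy}.

Let $u_1,\dots,u_q$ be the points of $M$ outside $W$, scaled so as to be congruent modulo $W$. Put $v=u_1-u_2$ and $M'=M\cap W$. Then $\nu(M')\leq1$, and the point $v$ is not in $M$, since it is collinear with $u_1$ and $u_2$. Let $g$ be a form on $W$ with no zero in $M'$. Each of the $q$ extensions of $g$ vanishes on some $u_i$, and each $u_i$ is a zero of only one extension. So no extension vanishes on both $u_1$ and $u_2$, which means that $g(v)\neq0$. In other words, the image of $M'$ in $W/\langle v\rangle$ is a blocking family. It has nullity at most $2$, so Lemma \ref{lem:greedy} forces $q=3$.

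Take a minimal blocking subfamily of this image, of rank $\rho\geq2$. By Lemma \ref{lem:greedy} it has $\rho+2$ members, any $\rho$ of which are independent. Write two of them in the basis formed by the others, with coordinates $(a_i)$ and $(b_i)$. The ratios $a_i/b_i$ are then $\rho$ distinct nonzero elements of $\F_3$, so $\rho=2$. Thus four points of $M$ lie in a plane with $v$, on four different lines through $v$. These four points form a quadrangle. But the six sides of a quadrangle cover all $13$ points of $\PG(2,3)$, so one of them passes through $v$, a contradiction.
\end{proof}

\subsection{Some structure results}
Let $S$ be a rank-$t$ blocking set of $\PG(k-1,q)$ with $|S|=(q+1)t$. The \emph{excess} of a hyperplane $H$ is $y(H)=|S\cap H|-t$, and we call $H$ \emph{tight} if $y(H)=0$. The definition of $S$ and \eqref{eq:pencil} give
\begin{equation}\label{eq:excess}
\nu(S\cap H)\leq y(H)\qquad\text{and}\qquad\sum_{H\supseteq T}y(H)=q\,|S\cap T|.
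\end{equation}
We record three consequences.
\begin{itemize}
\item[(a)] A tight hyperplane meets $S$ in $t$ independent points.
\item[(b)] If two hyperplanes have no common point in $S$, both are tight. Hence, if $H$ is not tight, then $S\cap H$ is blocking.
\item[(c)] Every point of the space lies in a tight hyperplane.
\end{itemize}
For (c), Theorem \ref{thm:lower} provides one tight hyperplane. By (a) it contains a subspace $T$ of codimension $2$ that misses $S$, and the hyperplanes through $T$ are tight and cover the space.

\begin{lemma}\label{lem:full}
A line containing three points of $S$ is contained in $S$.
\end{lemma}

\begin{proof}
Let $\ell$ be such a line, and suppose that $P\in\ell\setminus S$. Take a tight hyperplane $H$ through $P$. By (a) we have $\ell\cap H=\{P\}$. The images of the points of $S\cap H$ in the quotient by $\ell$ are therefore nonzero, and they have nullity at most $1$. By Lemma \ref{lem:greedy} they are not blocking, so some hyperplane contains $\ell$ and misses $S\cap H$. It is tight by (b), yet it contains three collinear points of $S$. This contradicts (a).
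\end{proof}

\begin{lemma}\label{lem:skew}
Distinct lines contained in $S$ are disjoint.
\end{lemma}

\begin{proof}
Suppose that $\ell,\ell'\subseteq S$ meet in a point $P$ and span a plane $\pi$. Then $|S|>q+1$, so $t\geq2$. Let $H$ be a tight hyperplane through $P$. It meets $\pi$ in a line $h$ different from $\ell$ and $\ell'$.

Assume first that $h$ contains a point $R\neq P$ of $S$. Every line of $\pi$ through $R$ other than $h$ contains three points of $S$, so $\pi\setminus h\subseteq S$ by Lemma \ref{lem:full}. A tight hyperplane through a point of $\pi\setminus h$ then contains $q\geq3$ collinear points of $S$, contradicting (a).

Hence $S\cap h=\{P\}$. In the quotient by $\pi$, the $t-1$ points of $(S\cap H)\setminus\{P\}$ have nonzero images, of rank at least $t-2$. By Lemma \ref{lem:greedy} there is a hyperplane $H'\supseteq\pi$ with $S\cap H\cap H'=\{P\}$. Now \eqref{eq:excess} gives
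$$2q-2=\nu(\ell\cup\ell')\leq y(H')\leq q,$$
which is impossible for $q\geq3$.
\end{proof}

\begin{proposition}\label{prop:lines}
For $q\geq3$, a rank-$t$ blocking set of size $(q+1)t$ is the union of $t$ pairwise disjoint lines.
\end{proposition}

\begin{proof}
This is clear for $k=2$, so let $k\geq3$. Let $H$ be tight, with $S\cap H=\{P_1,\dots,P_t\}$. For each $i$ there is a hyperplane $T$ of $H$ with $S\cap T=\{P_i\}$. By \eqref{eq:excess}, some hyperplane $H'\supseteq T$ has $1\leq y(H')\leq q$. The set $S\cap H'$ is blocking by (b), and has nullity at most $q$. By Lemmas \ref{lem:triple} and \ref{lem:full} it contains a line $\ell_i$, and $\ell_i\cap H=\{P_i\}$. The lines $\ell_1,\dots,\ell_t$ are thus distinct. By Lemma \ref{lem:skew} they are disjoint, so they account for all $(q+1)t$ points of $S$.
\end{proof}

This suffices for minimal codes, by the argument used in \cite{FS,HN} to bound the number of lines in a strong blocking set.

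\begin{proof}[Proof of Theorem A for $q\geq3$]
For $k=2$ the projective line attains the bound. Let $t=k-1\geq2$, and suppose that $S$ is a strong blocking set of size $(q+1)t$. By Proposition \ref{prop:lines} it consists of $t$ lines. Any $\lfloor t/2\rfloor$ of them lie in a hyperplane, which misses at most $q(t+1)/2$ points of $S$. This contradicts Theorem \ref{thm:distance}, because
$$(q-1)t+1-\frac{q(t+1)}2=\frac{(q-2)(t-1)}2>0.\qedhere$$
\end{proof}

\subsection{The case when $q\geq4$}
It remains to show that the lines are independent. For this we need a hyperplane that contains a given dependent set of points but none of the lines. It is provided by the next lemma. Working modulo $q$-th powers goes back to Alon and Tarsi \cite{AT}, and minimal vanishing products are studied in a related setting by Nagy and Pach \cite{NP}.

\begin{lemma}\label{lem:poly}
Let $q\geq4$ and $g\geq1$, and let $K$ be a field containing $\F_q$. Let $\lambda_1,\dots,\lambda_t$, with $t\geq g$, be linear forms in $K[x_1,\dots,x_r]$. Suppose that this family has nullity at most $g$, and that any $g$ of its members are independent. Then there is a point of $\F_q^r$ at which no $\lambda_i$ vanishes.
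\end{lemma}

\begin{proof}
Let $R=K[x_1,\dots,x_r]/(x_1^q,\dots,x_r^q)$. The ideal defining $R$ is stable under partial derivatives, and it is generated by the $q$-th powers of any basis of linear forms. Write $\lambda_I=\prod_{i\in I}\lambda_i$. By the Combinatorial Nullstellensatz \cite{Alon}, a homogeneous polynomial having a monomial with all exponents below $q$ does not vanish on all of $\F_q^r$. So it is enough to show that the product of all the forms is nonzero in $R$.

Suppose not, and take a minimal set $I$ with $\lambda_I=0$ in $R$. For $i\in I$ put $c_i=\lambda_{I\setminus\{i\}}$, so that $c_i\neq0$ and $\lambda_ic_i=0$ in $R$. Differentiating $\lambda_I$ gives, in $R$,
\begin{equation}\label{eq:deriv}
\sum_{i\in I}\frac{\partial\lambda_i}{\partial x_s}\,c_i=0\qquad(1\leq s\leq r).
\end{equation}
Choose a maximal subset $D\subseteq I$ such that $\lambda_Dc_i\neq0$ for some $i\in I$, and let $F=\lambda_Dc_i$ for such an $i$. Multiply \eqref{eq:deriv} by $\lambda_D$. The terms with index in $D$ disappear, and not all the remaining products $\lambda_Dc_i$ are zero. The forms indexed by $I\setminus D$ are therefore dependent. Hence there are more than $g$ of them, and their rank $d$ is at least $g$.

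Choose a basis $z_1,\dots,z_d$ among the forms indexed by $I\setminus D$. Extend it, using forms indexed by $D$, to a basis $\mathcal B$ of the span of all forms indexed by $I$, and then to a new system of variables. By the maximality of $D$ we have $z_1F=\dots=z_dF=0$ in $R$. So every monomial of $F$ that survives in $R$ has degree $(q-1)d$ in $z_1,\dots,z_d$, and there is at least one such monomial.

On the other hand, $F$ is a product in which the forms indexed by $I\setminus D$ occur at most once, and those indexed by $D$ at most twice. The members of $\mathcal B$ contribute at most $d$ to its degree in $z_1,\dots,z_d$. At most $g$ forms indexed by $I$ are not in $\mathcal B$, and at least one of them is indexed by $I\setminus D$, so they contribute at most $2g-1$. We get $(q-2)d\leq2g-1$, which is impossible for $q\geq4$ and $d\geq g$.
\end{proof}

We also use Rado's theorem \cite{Rado}: subspaces $U_1,\dots,U_m$ of a vector space contain independent vectors $v_i\in U_i$ if and only if $\dim\sum_{i\in J}U_i\geq|J|$ for every set of indices $J$.

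\begin{proof}[Proof of Theorem B]
The inequality is Theorem \ref{thm:lower}, and the case $q=3$ is Proposition \ref{prop:lines}. A union of $t$ independent lines is a rank-$t$ blocking set, since a hyperplane meets each line.

Now let $q\geq4$ and $|S|=(q+1)t$. By Proposition \ref{prop:lines}, $S$ consists of $t$ disjoint lines, which we view as $2$-dimensional subspaces $L_1,\dots,L_t$ of $V=\F_q^k$. Suppose that their sum is not direct. Choose a relation
$$\sum_{i\in E}u_i=0,\qquad 0\neq u_i\in L_i,$$
with $E$ nonempty and as small as possible, and put $g=|E|-1\geq1$. Then any $g$ of the lines are independent, and $A=\langle u_i\mid i\in E\rangle$ has dimension $g$. Let $\bar L_i$ be the image of $L_i$ in $V/A$.

Let $J$ be a set of at most $g$ indices. The space $A+\sum_{i\in J}L_i$ contains the lines indexed by $J$, and also the vectors $u_i$ for $g-|J|$ indices $i\in E\setminus J$. Only $g$ lines are involved, so its dimension is at least $2|J|+g-|J|$. Thus $\dim\sum_{i\in J}\bar L_i\geq|J|$. By Rado's theorem, any $g$ of the spaces $\bar L_i$ have independent representatives. Moreover, a tight hyperplane provides independent vectors, one in each $L_i$, and their images in $V/A$ have rank at least $t-g$.

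Let $K$ be an algebraic closure of $\F_q$. The properties just found are finitely many nonempty Zariski-open conditions on the affine space $\prod_i(\bar L_i\otimes K)$, so they can be satisfied together. There are thus vectors $\lambda_i\in\bar L_i\otimes K$ of nullity at most $g$, any $g$ of which are independent. We regard them as linear forms on the dual of $V/A$. Lemma \ref{lem:poly} gives an $\F_q$-linear form on $V/A$ that vanishes identically on no $\bar L_i$.

The corresponding hyperplane of $V$ contains $A$ and none of the lines. It meets $S$ in exactly $t$ points, so it is tight. But it contains the dependent points $u_i$, $i\in E$, contradicting (a).
\end{proof}

Lemma \ref{lem:poly} is false for $q=3$, as the four points of a line show, and we leave the following open.

\begin{question}
Over $\F_3$, are the $t$ lines forming a rank-$t$ blocking set of size $4t$ always independent?
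\end{question}

\section{Short binary minimal codes}

Over $\F_2$ the structure found in Section 4 fails, and there are more examples. The complement of a point in the Fano plane attains \eqref{eq:bound} for $k=3$. For $h\in\{1,2,3\}$, concatenating a $[2h-1,h,h]_4$-code with the $[3,2,2]_2$-code gives a binary code of length $3(2h-1)$ and dimension $2h$ (see \cite{BB}). Its nonzero weights lie between $2h$ and $4h-2$, so no two nonzero codewords have disjoint supports, and it is minimal. This gives equality for $k\in\{2,4,6\}$. These four codes are known to be unique up to equivalence (see \cite{CK}).

As in \cite{Scotti} we write $N=k-1$ and distinguish cases by the parity of $N$. We have to exclude all even $N\geq4$ and all odd $N\geq7$.

\subsection{Some structure results}
It is convenient to work in affine space, as in \cite{KS,BDGP}. Let $S$ be a strong blocking set of $\PG(N,2)$ of size $3N+e$, where $e\in\{0,1\}$, and put
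$$X=S\cup\{0\}\subseteq\F_2^{N+1}.$$
The case $e=1$ is needed only for Proposition \ref{prop:ten}. In this section hyperplanes are affine, and a \emph{flat} is an affine subspace of codimension $2$.

A flat that misses the origin has the form $\{f=0,\ g=1\}$, with $f$ and $g$ independent linear forms. Since $S\cap\ker f$ spans $\ker f$, the set $X$ meets every flat. It follows that $X\cap H$ affinely spans $H$ for every hyperplane $H$, so the \emph{excess} $y(H)=|X\cap H|-(N+1)$ is nonnegative. Counting over the three hyperplanes through a flat $T$ gives
\begin{equation}\label{eq:three}
\sum_{H\supseteq T}y(H)=2|X\cap T|-2+e.
\end{equation}

\begin{lemma}\label{lem:four}
If a hyperplane $H$ has excess $4$, then $N\leq7$ or $N=10$. If moreover $N=7$, then $X\cap H$ contains no affine plane.
\end{lemma}

\begin{proof}
The affine functions on $H$, evaluated on $X\cap H$, form a code of length $N+5$ and dimension $N+1$ which contains the all-one word. By \eqref{eq:three}, every flat inside $H$ contains at least $3$ points of $X$, so this code has minimum distance at least $3$. The columns of a parity-check matrix are therefore $N+5$ distinct nonzero vectors of $\F_2^4$ with sum zero. The remaining $10-N$ nonzero vectors also have sum zero, so their number is not $1$ or $2$. This proves the first claim.

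If $N=7$, three nonzero vectors are omitted, so every nonzero word of the dual code has weight at least $8-3=5$. An affine plane in $X\cap H$ would give one of weight $4$.
\end{proof}

From now until the end of Section 5.3 we assume that $e=0$. By Theorem \ref{thm:lower} there is a hyperplane $H_0$ of excess $0$. It meets $X$ in affinely independent points $p_0,\dots,p_N$, and the set $\Omega=X\setminus H_0$ has $2N$ points. Choose affine functions $f_0,\dots,f_N$ on the whole space with $f_i(p_j)=\delta_{ij}$. For $I\subseteq\{0,\dots,N\}$ put
$$f_I=\sum_{i\in I}f_i\qquad\text{and}\qquad\beta(I)=\sum_{x\in\Omega}(-1)^{f_I(x)}.$$
The $f_i$ play the role of the rows of the generator matrix studied in \cite[Section 4]{Scotti}, where sums of two and three rows are analysed.

\begin{lemma}\label{lem:beta}
Let $I$ be a nonempty proper subset of $\{0,\dots,N\}$. The two hyperplanes other than $H_0$ through the flat $H_0\cap\{f_I=1\}$ have excesses $|I|-1\pm\beta(I)/2$. Moreover,
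$$|\beta(I)|\leq2(|I|-1),\qquad \beta(I)\equiv2(|I|+1)N\pmod4,\qquad|\beta(I)|=|\beta(I^c)|.$$
Finally, the sum of $\beta(I)^2$ over all subsets $I$ of $\{0,\dots,N\}$ is $2^{N+1}\cdot2N$.
\end{lemma}

\begin{proof}
The flat contains $|I|$ points of $X$, and the two hyperplanes contain $N\pm\beta(I)/2$ points of $\Omega$. This gives their excesses, and the inequality follows because excesses are nonnegative. In particular $\beta(\{i\})=0$, so each $f_i$ has weight $N$ on $\Omega$. The weight $N-\beta(I)/2$ of $f_I$ on $\Omega$ is then congruent to $|I|N$ modulo $2$, which is the congruence.

The function $f_I+f_{I^c}$ is constant on $H_0$, hence on the parallel hyperplane, which contains $\Omega$. So $|\beta(I)|=|\beta(I^c)|$. Likewise, the affine map $(f_0,\dots,f_N)$ is injective on $H_0$, hence on $\Omega$, and the last claim is Parseval's identity.
\end{proof}

\subsection{The case when $N$ is even}

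\begin{proposition}\label{prop:even}
If $N\geq4$ is even, there is no binary $[3N,N+1]$ minimal code.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:beta}, $\beta(I)=0$ for $|I|\in\{1,2\}$, and $|\beta(I)|\leq4$ for $|I|\in\{3,4\}$.

If $N\leq8$, every set $I$ or its complement has at most $4$ elements. The number of sets $I$ with $\min(|I|,|I^c|)\geq3$ is $0$, $70$ and $420$ for $N=4$, $6$ and $8$. The empty set and the full set contribute $8N^2$ to $\sum_I\beta(I)^2$, so this sum is at most $128$, $1408$ and $7232$ respectively. By Lemma \ref{lem:beta} it equals $256$, $1536$ and $8192$, a contradiction.

For $N\geq10$ we use Welch's argument \cite{Welch}. Let $G$ be the Gram matrix of the $M=\binom{N+1}2$ vectors $\big((-1)^{f_I(x)}\big)_{x\in\Omega}$ with $|I|=2$. Its entries are the numbers $\beta(I\triangle J)$. They equal $2N$ if $I=J$, they vanish if $|I\cap J|=1$, and they have absolute value at most $4$ otherwise. Since $G$ has rank at most $2N$, we have $(\operatorname{tr}G)^2\leq2N\operatorname{tr}(G^2)$, which yields
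$$2NM\leq4N^2+16\binom{N-1}2.$$
This reads $N^3-11N^2+24N-16\leq0$, and is false for $N\geq10$.
\end{proof}

Proposition \ref{prop:even} gives a negative answer to the question asked in \cite{Scotti}.

\subsection{The case when $N$ is odd}

\begin{proposition}\label{prop:odd}
If $N\geq9$ is odd, there is no binary $[3N,N+1]$ minimal code.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:four} no hyperplane has excess $4$. If $|I|=3$, then $\beta(I)\in\{0,\pm4\}$ by Lemma \ref{lem:beta}, and the values $\pm4$ would produce the excess $4$. So $\beta$ vanishes on all sets of size $1$ and $3$.

Now let $|I|=5$. For signs $\varepsilon_i=\pm1$ we have
$$\sum_{J\subseteq I,\ |J|\text{ odd}}\ \prod_{i\in J}\varepsilon_i=\frac12\Big(\prod_{i\in I}(1+\varepsilon_i)-\prod_{i\in I}(1-\varepsilon_i)\Big)\in\{0,\pm16\}.$$
Taking $\varepsilon_i=(-1)^{f_i(x)}$ and summing over $x\in\Omega$ shows that $16$ divides $\beta(I)$. As $|\beta(I)|\leq8$, we get $\beta(I)=0$. Lemma \ref{lem:beta} then produces a hyperplane of excess $4$, a contradiction.
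\end{proof}

The last case was settled by computer in \cite{Scotti}. Here is a direct proof.

\begin{proposition}\label{prop:seven}
There is no binary $[21,8]$ minimal code.
\end{proposition}

\begin{proof}
Here $X$ consists of $22$ points of $\F_2^8$. The hyperplane parallel to $H_0$ has excess $6$, and every hyperplane not parallel to $H_0$ is described by Lemma \ref{lem:beta} and has even excess. So each hyperplane contains $8$, $10$, $12$ or $14$ points of $X$.

For a linear form $f$ put $\widehat X(f)=\sum_{x\in X}(-1)^{f(x)}$. If $f\neq0$, then $\widehat X(f)\in\{\pm2,\pm6\}$, and so $\widehat X(f)^4=40\widehat X(f)^2-144$. From $\sum_f\widehat X(f)^2=256\cdot22$ we get $\sum_f\widehat X(f)^4=256\cdot1576$. Thus $1576$ ordered quadruples of $X$ have sum zero. Of these, $3\cdot22^2-2\cdot22=1408$ have a repeated entry, so $X$ contains exactly $168/24=7$ affine planes.

Let $\Pi$ be one of them, and translate $X$ so that $\Pi$ is a linear subspace. Let $Y$ be the family of the images of the $18$ points of $X\setminus\Pi$ in $\F_2^8/\Pi\cong\F_2^6$. They are nonzero. A hyperplane containing $\Pi$ does not have excess $0$, nor excess $4$ by Lemma \ref{lem:four}, so it contains $10$ or $14$ points of $X$. Hence $\widehat Y(f)\in\{-6,2\}$ for $f\neq0$. The function $\widehat Y^2+4\widehat Y-12$ is therefore zero, except at $f=0$ where it equals $64\cdot6$. By Fourier inversion, for every $v\in\F_2^6$,
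$$|\{(a,b)\in Y^2\mid a+b=v\}|+4\,|\{a\in Y\mid a=v\}|-12\,\delta_{v,0}=6.$$
Taking $v=0$ shows that the members of $Y$ are distinct. Taking $v\in Y$ shows that $Y$ is partitioned into six triples with sum zero. Each triple lifts to three points of $X\setminus\Pi$ whose sum lies in $\Pi$, and so gives a plane of $X$ that meets $\Pi$ in one point. These are the six other planes, and they are disjoint outside $\Pi$.

Since $\Pi$ was arbitrary, any two of the seven planes meet. So all of them pass through the same point, which we take as the origin. Then $X$ is the union of seven $2$-dimensional subspaces $L_1,\dots,L_7$, any two of which meet only in $0$. A hyperplane containing four of them would contain at least $1+12+3>14$ points of $X$, so any four are independent. The relations $u_1+\dots+u_6=0$ with $u_i\in L_i$ thus form a space of dimension $4$, and each of the $15$ nonzero relations has at least $5$ nonzero terms. But each term is nonzero in at most $12$ relations, and $6\cdot12<15\cdot5$.
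\end{proof}

Propositions \ref{prop:even}, \ref{prop:odd} and \ref{prop:seven} complete the proof of Theorem A.

\subsection{Two consequences}

Chubenko and Kurz \cite[Table 2]{CK} determine $m(k,2)$ for $k\leq9$ and show that $28\leq m(10,2)\leq29$.

\begin{proposition}\label{prop:ten}
There is no binary $[28,10]$ minimal code. Hence $m(10,2)=29$.
\end{proposition}

\begin{proof}
Otherwise there is a set $X$ as in Section 5.1 with $N=9$ and $e=1$, so $|X|=29$. Every hyperplane contains between $10$ and $19$ points of $X$, and none contains $14$ by Lemma \ref{lem:four}. The affine functions of even weight on $X$ form a $[29,10]$-code with nonzero weights in $\{10,12,16,18\}$. It contains exactly one of $f$ and $f+1$ for each linear form $f$. Let $A_w$ be its number of words of weight $w$, let $z$ be its number of identically zero coordinates, and let $p$ be the number of affine planes in $X$. For $i=0,1,2,4$, the sum $\sum_wA_w(29-2w)^i$ equals $1024$ times
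$$1,\qquad z,\qquad29,\qquad3\cdot29^2-2\cdot29+24p$$
respectively. Eliminating $A_{16}$ gives
\begin{align*}
3A_{10}+2A_{12}-A_{18}&=760+256z,\\
9A_{10}+2A_{12}+5A_{18}&=2456,\\
7A_{12}+10A_{18}&=268-192p.
\end{align*}
The first two equations give $A_{12}=2A_{18}-44+192z$, and the third forces $z=0$. Then $A_{18}=24-8p$ and $A_{12}=4-16p$, so $p=0$. The first equation becomes $3A_{10}=776$, which is impossible.
\end{proof}

Finally, let $q$ be arbitrary again. A \emph{strong $s$-blocking set} of $\PG(k-1,q)$ is a set that meets every projective subspace of codimension $s$ in a spanning set. By \cite[Lemma 1.2]{BDGP}, $S$ is such a set if and only if the union of the corresponding $1$-dimensional subspaces of $\F_q^k$ meets every affine subspace of codimension $s+1$. The inequality in the next theorem is known (see \cite{BDGP}), and we determine when it is attained.

\begin{theorem}
Let $2\leq s<k$. A strong $s$-blocking set of $\PG(k-1,q)$ has at least $(k-s)\frac{q^{s+1}-1}{q-1}$ points. This bound is attained if and only if $k=s+1$, or $q=2$ and $k=s+2$.
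\end{theorem}

\begin{proof}
The whole space attains the bound for $k=s+1$, and the complement of a point attains it for $q=2$ and $k=s+2$.

Put $N=k-s$ and $\theta_r=(q^{r+1}-1)/(q-1)$, and let $S$ be a strong $s$-blocking set. Take a subspace $W$ of rank $N$ with the fewest points of $S$, and a hyperplane $T$ of $W$ that misses $N$ of these points. Each of the $\theta_s$ subspaces of rank $N$ through $T$ contains at least $N$ points of $S\setminus T$, so $|S|\geq\theta_sN$.

Suppose that equality holds. Then $T$ misses $S$, and each of these subspaces contains exactly $N$ points of $S$. So for $1\leq r\leq s$, a subspace of rank $N+r$ through $T$ meets $S$ in a strong $r$-blocking set of size $\theta_rN$. With $r=1$, Theorem A shows that $N=1$, or $q=2$ and $N\in\{2,3,5\}$.

It remains to exclude $q=2$ and $N\in\{3,5\}$. Taking $r=2$ and adding the origin, we get a set $X$ of $7N+1$ points of $\F_2^{N+2}$ that meets every affine subspace of codimension $3$. Up to translation, each affine hyperplane section of $X$ consists of the origin and a strong blocking set of $\PG(N,2)$, so it has at least $3N+1$ points. Hence $|\widehat X(f)|\leq N-1$ for all $f\neq0$, and Parseval's identity gives
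$$2^{N+2}(7N+1)\leq(7N+1)^2+2^{N+2}(N-1)^2.$$
This is false for $N=3$ and for $N=5$.
\end{proof}

\end{document}
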